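# A SHORT PROOF OF SURE SCREENING FOR VARYING-COEFFICIENT MODELS UNDER A CORRECTED APPROXIMATION CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Varying-coefficient independence screening (VIS) keeps a covariate when the spline estimate of its marginal coefficient function has a large norm. Song, Yi and Zou (2014) stated an exponential bound on the probability that VIS loses an active covariate. We give a short, elementary proof of this bound for standardized covariates and quasi-uniform knots, after one necessary correction. Their condition on the spline approximation error contains an extra factor, proportional to the number of basis functions, and an example shows that the theorem is false with this factor. Without it, and under their remaining conditions, we obtain the same threshold and a smaller failure probability. The proof uses a single normal equation and a scalar Chernoff bound. It neither inverts the sample Gram matrix nor estimates its eigenvalues.

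*Key words and phrases:* Longitudinal data, normal equations, sure screening property, varying-coefficient models.

## 1. Introduction

When a regression has far more covariates than subjects, a common first step is to fit the covariates one at a time and discard those whose fit is weak. This is safe if all active covariates survive with high probability, which is the sure screening property of Fan and Lv (2008). Fan, Feng and Song (2011) established the property for marginal spline regressions in additive models. Screening methods for varying-coefficient models were developed by Fan, Ma and Dai (2014), Cheng et al. (2014), Song, Yi and Zou (2014), and Chu, Li and Reimherr (2016), among others.

Our subject is Theorem 1 of Song, Yi and Zou (2014), on varying-coefficient independence screening (VIS) for longitudinal data. It asserts that, under their Conditions A–F, the selected set $\widehat{\mathcal M}_{\nu_n}$ and the active set $\mathcal M_\star$ satisfy

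$$
P(\mathcal M_\star\subset\widehat{\mathcal M}_{\nu_n})\ge 1-s_nK_m\Big\{(8+2K_m)e^{-c_3N^{-2}\omega^{-2}n^{1-4\kappa}K_m^{-3}}+6c_5K_me^{-c_4nK_m^{-1}}\Big\}. \tag{1.1}
$$

Here $s_n=|\mathcal M_\star|$, $K_m$ is the largest spline dimension, $N$ is the largest number of measurements on a subject, $\omega$ is the largest weight, and $n^{-2\kappa}$ is the order of the weakest squared marginal signal.

Results of this kind are usually proved by showing that the marginal fit is close to its population version. Song, Yi and Zou (2014) follow Fan, Feng and Song (2011) in writing the fit through the inverse of a sample Gram matrix, which must then be controlled. Cheng et al. (2014) sharpen this approach by using the band structure of the matrix. Han (2019) treats a class of convex losses through a tail bound for the whole coefficient vector.

Sure screening, however, requires only that the fit not be too small. We show that one normal equation, taken in a well-chosen nonrandom direction, already forces it to be large. What remains is to control $K+1$ scalar averages for a spline space of dimension $K$, and one Chernoff bound handles all of them.

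The theorem cannot be proved exactly as printed, because Condition F allows so large an approximation error that the signal can be orthogonal to every spline. We give a counterexample, and prove (1.1) with the factor responsible removed from F. We also prove (1.1) with Conditions C and F replaced by the lower bound on the projected signal that Song, Yi and Zou (2014, Lemma 1) intended them to supply. Both results assume standardized covariates and quasi-uniform knots, two conventions that their paper leaves implicit.

The ingredients have precedents. Zhao and Li (2014) observed that marginal scores are easier to analyze than marginal estimators, and proposed screening with the scores. Klusowski and Tian (2021) bounded a decision-stump statistic from below by a sample covariance with a fixed function. Our direction is a Riesz representer, a familiar device in sieve estimation (Shen (1997)). Dependence within subjects is handled by the convexity argument of Hoeffding (1963, Section 5). Our contribution is to combine these ideas so that the VIS statistic and its threshold are left unchanged.

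Section 2 sets up the procedure and Section 3 states the results. Section 4 gives the counterexample, and Section 5 concludes. The proofs of the results in Section 3 are in the Appendix.

## 2. Varying-coefficient Independence Screening

The data are $n$ independent copies of processes satisfying

$$
Y(t)=\mathbf X(t)'\boldsymbol\alpha(t)+\epsilon(t),\qquad t\in\mathcal T,
$$

where $\mathbf X=(X_1,\dots,X_p)'$ and $\mathcal T$ is a bounded interval. The active set is $\mathcal M_\star=\{l:\alpha_l\not\equiv0\}$, and the model may change with $n$. Subject $i$ is measured at times $t_{i1},\dots,t_{in_i}$ and has weight $\omega_i$, equal to $1$ or $1/n_i$. Put $N=\max_in_i$ and $\omega=\max_i\omega_i$.

Let $T$ be a generic measurement time, independent of the processes, and abbreviate $X_l=X_l(T)$ and $Y=Y(T)$. For a function $Z$ of $(T,\mathbf X(T),Y)$, let $\bar Z_i$ be its average over the $n_i$ measurements on subject $i$, and set

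$$
\mathbb P_nZ=\sum_{i=1}^na_i\bar Z_i,\qquad a_i=\frac{n_i\omega_i}{\sum_kn_k\omega_k},\qquad n_*=\frac1{\max_ia_i}.
$$

The number $n_*$ is an effective sample size, and it equals $n$ when $\omega_i=1/n_i$ for all $i$. Since $1\le n_i\omega_i\le N\omega$, we always have

$$
n_*\ge \frac n{N\omega}\ge\frac n{N^2\omega^2}. \tag{2.1}
$$

Write $\langle g,h\rangle=|\mathcal T|^{-1}\int_{\mathcal T}g(t)h(t)\,dt$ and $\|g\|^2=\langle g,g\rangle$. Let $\mathbb G_l$ be a space of splines of fixed degree $d$ and dimension $K_l$, and let $K_m=\max_lK_l$. Take $\hat\beta_l$ to be any minimizer of $\mathbb P_n\{Y-X_lg(T)\}^2$ over $g\in\mathbb G_l$. VIS selects

$$
\widehat{\mathcal M}_{\nu_n}=\{l:\|\hat\beta_l\|^2\ge\nu_n\}.
$$

Two conventions are in force throughout.

*Standardization.* We take $EX_l(t)^2=1$ for all $l$ and $t$. Song, Yi and Zou (2014) rely on this when they identify the marginal regression coefficient with $\beta_{l0}(t)=EX_l(t)Y(t)$.

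*Quasi-uniform knots.* Every knot interval of $\mathbb G_l$ has length at least $|\mathcal T|/(RK_l)$, for a constant $R\ge1$. This holds for equally spaced knots and for knots with bounded mesh ratio. Song, Yi and Zou (2014) do not specify the knots, but some restriction is needed for their claim that the sample Gram matrix is invertible with high probability.

We use the knots only through one inequality. If $g$ is a polynomial of degree at most $d$ on an interval $I$, its Legendre expansion and the Cauchy–Schwarz inequality give $\sup_Ig^2\le(d+1)^2|I|^{-1}\int_Ig^2$. Hence, with $D_0=R(d+1)^2$,

$$
\|g\|_\infty^2\le D_0K_l\|g\|^2,\qquad g\in\mathbb G_l. \tag{2.2}
$$

Let $f_T$ be the density of $T$ and put $f=|\mathcal T|f_T$, so that $E\{g(T)h(T)\}=\langle fg,h\rangle$. The population fit $\tilde\beta_l$ minimizes $E\{Y-X_lg(T)\}^2$ over $\mathbb G_l$. By standardization, its normal equations are

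$$
\langle f(\beta_{l0}-\tilde\beta_l),g\rangle=0,\qquad g\in\mathbb G_l. \tag{2.3}
$$

## 3. Theoretical Results

Let $\rho_n=\max_l\inf_{g\in\mathbb G_l}\|\beta_{l0}-g\|_\infty$. Conditions A–E below are those of Song, Yi and Zou (2014), and all constants in them are positive.

A. The $t_{ij}$ are i.i.d. with density $f_T$ and are independent of the processes. Moreover, $M_1\le f_T\le M_2$ on $\mathcal T$, and $L_1\le|\mathcal T|\le L_2$.

B. $|X_l(t)|\le M_3$ for all $l$ and $t$.

C. $\|\beta_{l0}\|^2\ge c_1n^{-2\kappa}$ for all $l\in\mathcal M_\star$, where $0<\kappa<1/2$.

The first result shows that most of this signal survives projection onto the splines.

**Lemma 1.** *Suppose that A and C hold and that, for some $\xi\in(0,1)$,*

$$
\rho_n^2\le c_1(1-\xi)n^{-2\kappa}M_1/M_2. \tag{F$'$}
$$

*Then*

$$
\min_{l\in\mathcal M_\star}\|\tilde\beta_l\|^2\ge\tfrac34c_1\xi n^{-2\kappa}. \tag{3.1}
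$$

The printed Condition F is F′ with its right side multiplied by $K_m/L_2$. To control the sampling error we use the two remaining conditions.

D. $|\mathbf X(T)'\boldsymbol\alpha(T)|<B_1$ almost surely.

E. The errors are i.i.d. across subjects and have conditional mean zero. For each $B_2>0$ there is a $B_3$ with $E[\exp(B_2|\epsilon(t)|)\mid\mathbf X(t)]<B_3$ for all $t$.

We need E only for $B_2=1$. With the corresponding $B_3$, define

$$
B_0=e^{B_1+1}B_3,\qquad c=\frac{M_1^2L_1^2}{400B_0M_3^4D_0^2}.
$$

**Theorem 1.** *Adopt the conventions of Section 2, and suppose that A, B, D and E hold. Suppose also that C and F′ hold or, more generally, that (3.1) holds. If $\nu_n=c_6n^{-2\kappa}$ with $c_6\le c_1\xi/2$, then for every $n$,*

$$
P(\mathcal M_\star\subset\widehat{\mathcal M}_{\nu_n})\ge1-s_n\Big\{\exp\Big(-\frac{3c\,c_1\xi\,n_*n^{-2\kappa}}{4K_m}\Big)+2K_m\exp\Big(-\frac{c\,n_*}{K_m^3}\Big)\Big\}. \tag{3.2}
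$$

*In particular, (1.1) holds with $c_3=c\min(1,3c_1\xi/4)$ and any positive $c_4$ and $c_5$.*

Under these conditions, sure screening follows whenever

$$
\log(2s_nK_m)=o\big(\min\{n_*n^{-2\kappa}K_m^{-1},\ n_*K_m^{-3}\}\big).
$$

For example, with bounded $n_i$ and $K_m\asymp n^{1/5}$, we may take $\log s_n=o(n^{2/5})$ for every $\kappa\le1/5$. In the same setting, the right side of (1.1) tends to one only if $\kappa<1/10$.

Theorem 1 covers three natural ways of repairing the published statement.

1. *Assume the conclusion of the published Lemma 1.* That conclusion is $\min_{l\in\mathcal M_\star}\|\tilde\beta_l\|^2\ge c_1\xi n^{-2\kappa}$, which implies (3.1).

2. *Read the $K_m$ in F as a misprint for $L_1$.* The proof of that lemma, in the Web Appendix of Song, Yi and Zou (2014), compares a signal $M_1L_1c_1n^{-2\kappa}$ with a loss $M_2L_2\rho_n^2$, which suggests this reading. Since $L_1\le L_2$, the amended condition implies F′.

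3. *Keep F, and strengthen C to $\|\beta_{l0}\|^2\ge c_1K_mn^{-2\kappa}$.* This is the scaling of Fan, Feng and Song (2011). If $L_2\ge1$, Theorem 1 applies with $c_1K_m$ in place of $c_1$, because $c$ does not involve $c_1$. It gives (1.1), even at the larger threshold $c_6K_mn^{-2\kappa}$.

## 4. A Counterexample

We show that the published statement is false under the printed Condition F. We also show that the right side of F′ cannot be multiplied by any constant $\lambda>1$ if the theorem is to hold for all $\xi$.

Take $\mathcal T=[0,1]$ with uniform times, so that we may set $L_1=L_2=M_1=M_2=1$. Let $p=1$ and $n_i=\omega_i=1$. Let $\mathbb G_1$ be the splines of degree $d$ on a fixed number $J\ge2$ of equal intervals, so that $K_m\ge J$.

We first construct a sign function orthogonal to $\mathbb G_1$, using the Prouhet–Thue–Morse pattern. On $[0,1)$ put $v_0=1$. Let $v_{k+1}(t)$ equal $v_k(2t)$ for $t<1/2$ and $-v_k(2t-1)$ for $t\ge1/2$. For a polynomial $q$,

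$$
\int_0^1v_{k+1}(t)q(t)\,dt=\frac12\int_0^1v_k(s)\Big\{q\Big(\frac s2\Big)-q\Big(\frac{s+1}2\Big)\Big\}ds.
$$

The expression in braces has lower degree than $q$, and vanishes if $q$ is constant. By induction, $v_{d+1}$ is orthogonal to all polynomials of degree at most $d$. Hence $w(t)=v_{d+1}(Jt\bmod1)$ satisfies $|w|=1$ and $w\perp\mathbb G_1$.

Let $S$ be a symmetric random sign and $\eta$ an independent standard normal variable. With $\kappa=1/8$, set

$$
X_1(t)=S,\qquad\alpha_1(t)=n^{-\kappa}w(t),\qquad\epsilon(t)=\eta.
$$

Then $\beta_{10}=\alpha_1$ and $\rho_n^2\le n^{-2\kappa}$. Both conventions and Conditions A–E hold, with $c_1=1$. The printed Condition F holds with $\xi=1/2$, since $K_m\ge2$. Condition F′ with the extra factor $\lambda$ holds with $\xi=1-1/\lambda$.

If $\mathbf B$ is the vector of B-splines, the coefficient vector of $\hat\beta_1$ solves

$$
\mathbb P_n\{\mathbf B(T)\mathbf B(T)'\}\,\hat{\boldsymbol\gamma}=\mathbb P_n\big[\mathbf B(T)\{n^{-\kappa}w(T)+S\eta\}\big].
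$$

The matrix has fixed size and converges in probability to a nonsingular limit. The right side is an average of i.i.d. vectors with mean zero and bounded variance. Therefore $\|\hat\beta_1\|^2=O_P(n^{-1})=o_P(n^{-2\kappa})$, and

$$
P(\mathcal M_\star\subset\widehat{\mathcal M}_{\nu_n})\to0\qquad\text{for every }c_6>0.
$$

The right side of (1.1), on the other hand, tends to one for any positive constants $c_3,c_4,c_5$.

Assuming smooth coefficients does not rescue the printed condition. Replace $v_{d+1}$ by the $(d+1)$th derivative of a smooth bump supported inside $(0,1)$, scaled to have unit norm. Integration by parts gives $w\perp\mathbb G_1$ again. The printed Condition F holds with $\xi=1/2$ once $J\ge2\|w\|_\infty^2$, and the rest of the argument is unchanged.

## 5. Conclusion

For standardized covariates and quasi-uniform knots, the sure screening bound for VIS holds once the approximation condition is corrected, and it fails without a correction. The proof is short because it asks only for a lower bound on $\|\hat\beta_l\|$, which one normal equation provides even when the sample design is singular. Bounding the size of the selected set, as in Theorem 2 of Song, Yi and Zou (2014), requires upper bounds on these norms and is not addressed here.

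## Appendix: Proofs

We fix $l$ and drop it from the notation. Put $m_1=M_1|\mathcal T|$ and $m_2=M_2|\mathcal T|$. Condition A gives $m_1\le f\le m_2$ and $M_1L_1\le m_1\le1$.

**Proof of Lemma 1.** Write $\beta_0=g+r$, where $g\in\mathbb G$ and $r\perp\mathbb G$ for the inner product $\langle\cdot,\cdot\rangle$. Then $\|r\|\le\rho_n$. Let $q=\tilde\beta-g\in\mathbb G$, so that $\beta_0-\tilde\beta=r-q$.

By (2.3), $\langle f,q(r-q)\rangle=0$, and by orthogonality, $\langle1,q(r-q)\rangle=-\|q\|^2$. Since $q(r-q)\le r^2/4$ pointwise and $0\le f-m_1\le m_2-m_1$,

$$
m_1\|q\|^2=\langle f-m_1,q(r-q)\rangle\le\tfrac14(m_2-m_1)\|r\|^2.
$$

Using $(a-b)^2\le\frac43a^2+4b^2$, we obtain

$$
\|\beta_0\|^2=\|\tilde\beta-q\|^2+\|r\|^2\le\tfrac43\|\tilde\beta\|^2+4\|q\|^2+\|r\|^2\le\tfrac43\|\tilde\beta\|^2+\frac{M_2}{M_1}\rho_n^2.
$$

Conditions C and F′ now give (3.1). ∎

The only probability estimate we need is the following standard Chernoff bound.

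**Lemma 2.** *Under A, let $Z$ be a function of $(T,\mathbf X(T),Y)$ with $Ee^{|Z|/\tau}\le B_0$. For $0\le x\le2B_0\tau$, each of the events $\mathbb P_nZ-EZ\ge x$ and $\mathbb P_nZ-EZ\le-x$ has probability at most $\exp\{-n_*x^2/(4B_0\tau^2)\}$.*

**Proof.** By scaling and a change of sign, it suffices to treat the first event with $\tau=1$. For $0\le s\le1$, the exponential series gives $e^{sZ}\le1+sZ+s^2e^{|Z|}$, and hence $Ee^{s(Z-EZ)}\le e^{B_0s^2}$.

Each $\bar Z_i$ is an average of variables distributed as $Z$. By convexity, $Ee^{s(\bar Z_i-EZ)}\le e^{B_0s^2}$, whatever the dependence within the subject.

Take $\theta=n_*x/(2B_0)$, so that $\theta a_i\le1$ for all $i$. The subjects are independent and $\sum_ia_i^2\le1/n_*$. Markov's inequality therefore bounds the probability by

$$
\exp\Big(-\theta x+B_0\theta^2\sum_ia_i^2\Big)\le\exp\Big(-\frac{n_*x^2}{4B_0}\Big).\qquad∎
$$

**Proof of Theorem 1.** By Lemma 1 we may assume (3.1). Fix an active covariate, and let $u=\tilde\beta/\|\tilde\beta\|$.

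*The direction.* The form $\langle fh,g\rangle$ is an inner product on $\mathbb G$, so there is a nonrandom $h\in\mathbb G$ such that

$$
\langle fh,g\rangle=\langle u,g\rangle\qquad\text{for all }g\in\mathbb G. \tag{A.1}
$$

Taking $g=h$ gives $m_1\|h\|^2\le\|h\|$, so $\|h\|\le1/m_1$. Let $\phi_1,\dots,\phi_K$ be a basis of $\mathbb G$ that is orthonormal for $\langle\cdot,\cdot\rangle$, and define

$$
Z_0=h(T)XY,\qquad Z_k=h(T)\phi_k(T)X^2,\quad k=1,\dots,K.
$$

By (2.3), standardization and (A.1),

$$
EZ_0=\langle fh,\beta_0\rangle=\langle fh,\tilde\beta\rangle=\|\tilde\beta\|,\qquad EZ_k=\langle u,\phi_k\rangle.
$$

In particular, $(EZ_1,\dots,EZ_K)$ is a unit vector.

*The normal equation.* Every minimizer $\hat\beta$ satisfies $\mathbb P_n[h(T)X\{Y-X\hat\beta(T)\}]=0$. Expanding $\hat\beta$ in the basis and applying the Cauchy–Schwarz inequality gives

$$
\mathbb P_nZ_0=\sum_{k=1}^K\langle\hat\beta,\phi_k\rangle\,\mathbb P_nZ_k\le\|\hat\beta\|\Big\{\sum_{k=1}^K(\mathbb P_nZ_k)^2\Big\}^{1/2}. \tag{A.2}
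$$

Suppose that

$$
\mathbb P_nZ_0-EZ_0>-\frac{\|\tilde\beta\|}{10},\qquad|\mathbb P_nZ_k-EZ_k|<\frac1{10\sqrt K},\quad k=1,\dots,K. \tag{A.3}
$$

Then the left side of (A.2) exceeds $\frac9{10}\|\tilde\beta\|$, while the square root is at most $\frac{11}{10}$ by the triangle inequality. By (3.1), the covariate is selected:

$$
\|\hat\beta\|^2\ge\tfrac{81}{121}\|\tilde\beta\|^2\ge\tfrac{243}{484}c_1\xi n^{-2\kappa}>\nu_n.
$$

*The probability of (A.3).* By (2.2) and B, we have $|Z_0|\le\tau_0|Y|$ and $|Z_k|\le\tau_1$ for $k\ge1$, where

$$
\tau_0=M_3\sqrt{D_0K}/m_1,\qquad\tau_1=M_3^2D_0K/m_1.
$$

Conditions D and E give $Ee^{|Y|}\le B_0$, and $B_0\ge e$. So Lemma 2 applies to $Z_0$ with $\tau=\tau_0$, and to each other $Z_k$ with $\tau=\tau_1$.

The deviations in (A.3) lie in the permitted range. Indeed, $\|\tilde\beta\|=EZ_0\le\tau_0E|Y|\le B_0\tau_0$. Also $\tau_1\ge1$, because standardization forces $M_3\ge1$. Hence (A.3) fails with probability at most

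$$
\exp\Big(-\frac{n_*\|\tilde\beta\|^2}{400B_0\tau_0^2}\Big)+2K\exp\Big(-\frac{n_*}{400B_0K\tau_1^2}\Big)\le\exp\Big(-\frac{c\,n_*\|\tilde\beta\|^2}{K}\Big)+2K\exp\Big(-\frac{c\,n_*}{K^3}\Big).
$$

Using (3.1) and $K\le K_m$, and summing over the $s_n$ active covariates, we obtain (3.2).

Finally, by (2.1), both exponential factors in (3.2) are at most $\exp(-c_3N^{-2}\omega^{-2}n^{1-4\kappa}K_m^{-3})$. Since $1+2K_m\le K_m(8+2K_m)$, (1.1) follows. ∎
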